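# Data-Independent Convergence Rates for LogDet Kernel Learning with Slack Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many Bregman projections are needed to learn a rank-$r$ kernel matrix from $c$ distance constraints under the LogDet divergence, when the constraints have slack variables of weight $\gamma$. With a new randomized rule for choosing constraints, $O((1+\gamma)c\log((1+\gamma)c/\varepsilon))$ projections reduce the expected dual error to $\varepsilon$. Each costs $O(r^2\log c)$ real arithmetic operations. The number of projections does not depend on the input kernel, the distance thresholds or any condition number. For $\gamma\ge1$, large even $c$ and small $\varepsilon$, no order of projections does better in the worst case by more than a constant factor, and the customary cyclic order needs $\Theta(\gamma c^3\log(\gamma c/\varepsilon))$ projections. The upper bounds hold for all convex penalties that are smooth relative to the logarithm. They also yield algorithms for maximum-likelihood state tomography with rank-one measurements, Poisson inverse problems and Lewis weights.

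**Keywords:** kernel learning, metric learning, LogDet divergence, Bregman projections, relative smoothness

## 1. Introduction

Kulis, Sustik and Dhillon (2009) showed that a kernel matrix of rank $r$ can be projected onto a distance constraint, under the LogDet divergence, in $O(r^2)$ time. With slack variables added, the same update drives information-theoretic metric learning (Davis et al., 2007). The number of projections was left open. In the experiments of Kulis et al., the number of cycles grew with the number of constraints, and the authors named slow convergence as a limitation and a subject for further study.

Standard analyses give unsatisfying answers here. The LogDet objective is neither smooth nor strongly convex in any fixed norm, so norm-based rates involve eigenvalues of the iterates. The algorithm is invariant under changes of coordinates, and one would like its analysis to be invariant too.

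This paper settles the worst-case number of projections for the formulation with slack variables. Suppose there are $c\ge2$ constraints with slack weight $\gamma$. We measure error by the distance $\Delta$ of the dual objective from the optimal value. This quantity bounds the LogDet divergence between the optimal kernel and the current one. For $\gamma\ge1$, even $c\ge80$ and $\varepsilon\le10^{-3}$, the worst-case numbers of projections needed to reach $\Delta\le\varepsilon$ (in expectation, for random orders) are as follows.

| Order of constraints | Projections |
|---|---|
| Cyclic | $\Theta(\gamma c^3\log(\gamma c/\varepsilon))$ |
| Our randomized order | $O(\gamma c\log(\gamma c/\varepsilon))$ |
| Every order | $\Omega(\gamma c\log(\gamma c/\varepsilon))$ |

The constants are absolute. Our algorithm keeps the projections and dual corrections of Kulis et al. and changes only the choice of the next constraint. For fixed $\gamma$, it learns a kernel on $n$ points to high accuracy in $\tilde O((n+c)r^2)$ real arithmetic operations, on every data set. Here $\tilde O$ hides factors logarithmic in the problem size and $1/\varepsilon$.

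The analysis rests on a dichotomy. Either the current matrix certifies that a typical projection makes good progress, or a few constraints carry a very large dual weight. In the second case a rescaled matrix supplies the certificate, and projecting onto the heavy constraints pays for the rescaling. The heavy constraints can be sampled at nearly the cost of one projection.

We carry out this argument for a general class of penalties. One consequence is that an average of $c$ logarithmic losses over $r\times r$ density matrices, with rank-one measurements, can be minimized to error $\varepsilon$ in $\tilde O(cr^2+r^3/\varepsilon)$ operations.

## 2. Background and Related Work

We first recall the learning problem and then describe what is known about rates of convergence.

### 2.1 Low-Rank Kernel Learning with Slack Variables

For positive definite $r\times r$ matrices and for scalars $u>0$, write

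$$D_{\ell d}(Y,X)=\operatorname{tr}(YX^{-1})-\log\det(YX^{-1})-r,\qquad d(u)=u-1-\log u .$$

Let the input kernel be $G_0G_0^T$, where $G_0$ is $n\times r$ of rank $r$. Kulis et al. (2009, Section 4) show that the kernels at finite divergence from it are $G_0XG_0^T$ with $X\succ0$, and that the divergence equals $D_{\ell d}(X,I)$. The squared distance between points $j$ and $k$ is $z^TXz$, where $z=G_0^T(e_j-e_k)$. Their slack formulation (Section 6.2.1) becomes

$$
\begin{aligned}
\text{minimize}_{X,\xi}\quad & D_{\ell d}(X,I)+\gamma\sum_{i=1}^c d(\xi_i/b_i)\\
\text{subject to}\quad & z_i^TXz_i\le\xi_i,\qquad 1\le i\le c .
\end{aligned}\tag{1}
$$

Here $\gamma>0$, $b_i>0$ and $z_i\ne0$. We allow any of the constraints to be reversed or replaced by an equality.

### 2.2 Rates of Convergence

Bregman's method (Bregman, 1967) is dual coordinate ascent. Linear convergence of coordinate methods, with constants that depend on the instance, goes back to Luo and Tseng (1992). Peyré (2026) gives sublinear rates for iterative Bregman projections.

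The closest antecedent of our proof is the analysis of stochastic dual coordinate ascent by Shalev-Shwartz and Zhang (2013). We borrow their plan of comparing the progress of one step with a duality gap. Their linear rate requires smoothness and strong convexity in a norm. Csiba et al. (2015) study adaptive sampling in that setting.

Relative smoothness (Bauschke et al., 2017; Lu et al., 2018) removes the norm. Applied to (1), it reduces the error by a constant factor in $O(1+\gamma c)$ gradient steps, each of which reads all $c$ constraints. We save a factor of $c$ in the number of constraints read. The variance-reduced Bregman method of Dragomir et al. (2021) needs an additional bound on how the geometry varies along the iterates, and we need no such bound. Interior-point methods (Vandenberghe et al., 1998) also apply, but they solve dense Newton systems in $c$ or about $r^2/2$ unknowns.

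Sun and Ye (2021) exhibited a quadratic gap between cyclic and randomized coordinate descent on convex quadratics. Our cyclic lower bound uses the same mechanism, a slowly decaying rotating mode, in an instance of (1).

## 3. Optimization Framework

We now eliminate the slack variables. This leads to a more general problem in which all three types of constraint are treated alike.

### 3.1 Problem Description

**Definition 1** *A continuously differentiable $f:(0,\infty)\to\mathbb R$ is a $\gamma$-penalty if both $f(t)$ and $-\gamma\log t-f(t)$ are convex, and $f'(t)\to0$ as $t\to\infty$.*

The convexity conditions say that $0\le f'(t)-f'(s)\le\gamma(1/s-1/t)$ for $s<t$. They force $f'$ to have a finite limit at infinity, so the last condition can always be arranged by subtracting a linear function. Letting $t\to\infty$ gives

$$0\le-f'(s)\le\gamma/s .\tag{2}$$

Let $C\succ0$, let $A_1,\dots,A_c$ be nonzero positive semidefinite matrices, and let $f_i$ be a $\gamma_i$-penalty. We study the problem

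$$\text{minimize}_{X\succ0}\quad F(X)=\operatorname{tr}(CX)-\log\det X+\sum_{i=1}^c f_i(\operatorname{tr}(A_iX)).\tag{3}$$

Our bounds are expressed through

$$\kappa_i=1+\gamma_i,\qquad \Gamma=\sum_i\kappa_i,\qquad m=\operatorname{rank}\Big(\sum_iA_i\Big),\qquad N=m+\Gamma .$$

### 3.2 Bregman Projections

The algorithms maintain a vector $w\ge0$ such that

$$H=C-\sum_iw_iA_i\succ0,$$

and the current matrix is $X=H^{-1}$. Put $p_i=\operatorname{tr}(A_iX)$, and note that $A_i\preceq p_iH$. A *step on constraint $i$* finds the solution $q_i>0$ of

$$\frac1{q_i}-f_i'(q_i)=\frac1{p_i}+w_i\tag{4}$$

and sets

$$w_i^+=-f_i'(q_i),\qquad H^+=H+\Big(\frac1{q_i}-\frac1{p_i}\Big)A_i.\tag{5}$$

The left side of (4) decreases strictly from $\infty$ to $0$, so $q_i$ exists and is unique. We write $v_i=q_i/p_i$. Since $H^+\succeq\min(1,1/v_i)H$, positive definiteness is preserved.

If $A_i=z_iz_i^T$, the Sherman-Morrison formula gives

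$$X^+=X+\frac{v_i-1}{p_i}Xz_iz_i^TX,\qquad z_i^TX^+z_i=q_i .\tag{6}$$

To recover (1), take $A_i=z_iz_i^T$ and $C=I+\gamma\sum A_i/b_i$, where the sum runs over the upper bounds and equalities. Minimizing over $\xi$ gives (3), up to an additive constant, with the $\gamma$-penalties below. In the table, $\theta=\gamma/(1+\gamma)$ and $s=1/p_i+w_i$.

| Type | $f_i(t)$ | Initial $w_i$ | $w_i^+$ |
|---|---|---|---|
| $\le$ | $\gamma d(\max(t/b_i,1))-\gamma t/b_i$ | $\gamma/b_i$ | $\min(\theta s,\gamma/b_i)$ |
| $=$ | $\gamma d(t/b_i)-\gamma t/b_i$ | $\gamma/b_i$ | $\theta s$ |
| $\ge$ | $\gamma d(\min(t/b_i,1))$ | $0$ | $\theta\max(s-1/b_i,0)$ |

The initial values give $X=I$. Put $w_i=\gamma/\xi_i$ in the first two rows and $w_i=\gamma/\xi_i-\gamma/b_i$ in the third. Then an unclipped step changes $w_i$ by $\theta(1/p_i-1/\xi_i)$. This is the projection parameter of Kulis et al. (2009, Section 6.2.1), and the clipping is their dual correction. Thus for (1) our steps are exactly their projections, and $N\le(2+\gamma)c$.

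### 3.3 Properties

Define the dual objective by

$$\Phi(w)=r+\log\det H+\sum_i\psi_i(w_i),\qquad \psi_i(w_i)=\inf_{t>0}\,\big(f_i(t)+w_it\big).$$

After a step on $i$, the infimum is attained at $q_i$. Hence $\Phi$ is finite once every constraint has been visited. Whenever it is finite, put

$$E_i(t)=f_i(t)+w_it-\psi_i(w_i)\ge0 .$$

Substituting $C=H+\sum_iw_iA_i$ into (3) shows that, for every $Y\succ0$,

$$F(Y)-\Phi(w)=D_{\ell d}(Y,X)+\sum_iE_i(\operatorname{tr}(A_iY)).\tag{7}$$

In particular, the strictly convex function $F$ has compact sublevel sets and a unique minimizer $X_*$. Our error measure is

$$\Delta=F(X_*)-\Phi(w)\ \ge\ D_{\ell d}(X_*,X).$$

Every choice of $Y$ in (7) gives an upper bound on $\Delta$.

We have $d(1+u)\ge u^2/3$ for $|u|\le1/2$, and $d(1+u)>1/16$ for $|u|>1/2$. Applying this to the eigenvalues of $X_*X^{-1}$ shows that, for $\varepsilon\le1/2$,

$$\Delta\le\varepsilon^2/4\quad\Longrightarrow\quad(1-\varepsilon)X\preceq X_*\preceq(1+\varepsilon)X.\tag{8}$$

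**Lemma 2** *A step on constraint $i$ decreases $\Delta$ by at least*
$$g_i=d(v_i)+E_i(q_i),$$
*where $E_i$ is taken before the step.*

**Proof** Let $\alpha=1/q_i-1/p_i$. The eigenvalues of $\alpha X^{1/2}A_iX^{1/2}$ have a common sign and sum to $\alpha p_i>-1$. Hence $\det H^+/\det H\ge1+\alpha p_i=1/v_i$. Since $w_i^+=w_i-\alpha$, we also have

$$\psi_i(w_i^+)-\psi_i(w_i)=E_i(q_i)-\alpha q_i=E_i(q_i)+v_i-1 .$$

Adding the two contributions to $\Phi$ proves the claim. ■

We call $\mu_i=w_ip_i$ the *load* of constraint $i$. The next lemma relates load, progress and the terms of (7). We write $\log^+u=\max(\log u,0)$.

**Lemma 3** *For each $i$:*

*(a) $E_i(t)\le E_i(q)+E_i'(q)(t-q)+\gamma_id(t/q)$ for all $t,q>0$;*

*(b) $E_i(t)\le E_i(q)+\gamma_i\log^+(q/t)+w_it$ for all $t,q>0$;*

*(c) $v_i\le\kappa_i/(1+\mu_i)$;*

*(d) $E_i(p_i)\le3(\kappa_i+\mu_i)\,g_i$.*

**Proof** We drop the index. Part (a) is the tangent inequality for the convex function $-\gamma\log t-E(t)$. By (2), we have $-\gamma/t\le E'(t)\le w$, and integration gives (b). By (2) and (4), $1/p+w\le\kappa/q$, which is (c).

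For (d), suppose first that $v\ge1/2$. Equation (4) says that $E'(q)=1/q-1/p$, and so

$$E'(q)(p-q)=v+1/v-2=d(v)+d(1/v).$$

Part (a) now gives $E(p)\le g+\kappa\,d(1/v)$. Moreover,

$$d(1/v)=\int_1^v\frac{d'(u)}u\,du\le\max(1,1/v)\,d(v)\le2g .$$

Therefore $E(p)\le3\kappa g$.

If $v<1/2$, the bound $E'\le w$ gives $E(p)\le E(q)+\mu(1-v)$. By convexity, $d(v)/(1-v)\ge2d(1/2)>1/3$. Hence $E(p)\le(1+3\mu)g$. ■

## 4. Bounding the Error by the Progress of One Step

A linear rate follows once $\Delta$ is bounded by a multiple of the expected progress. We first explain why the uniform average of the $g_i$ is too small for this purpose.

### 4.1 Motivation

Take $r=1$, $\gamma=1$ and $c$ equality constraints with $z_i=1$. Consider the state with $H=1$, $w_1=L$ and $w_2=\dots=w_c=1$. At the optimum, $H$ and all the $w_i$ equal $(c+L)/(c+1)$. As $L\to\infty$, we get $\Delta\sim c\log L$ and $g_1\sim\log L$, while every other $g_i$ is zero. A uniformly chosen step removes only about a $1/c^2$ fraction of the error.

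Two features of the example point to a remedy. The useful constraint carries almost all of the load. In addition, $X$ is far too large, so a scaled-down copy of $X$ is a much better choice of $Y$ in (7).

### 4.2 Formalization via Rescaling

Let $\Pi$ be the orthogonal projector onto the range of $X^{1/2}(\sum_iA_i)X^{1/2}$. For $R\ge1$, put

$$Y=X^{1/2}\big(I-\Pi+\Pi/R\big)X^{1/2}.$$

Then $\operatorname{tr}(A_iY)=p_i/R$ and $D_{\ell d}(Y,X)=m\,d(1/R)$. By (7),

$$\Delta\le m\,d(1/R)+\sum_iE_i(p_i/R).\tag{9}$$

Let $M=\sum_i\mu_i$ be the total load, and consider two averages of the progress:

$$U=\frac1\Gamma\sum_i\kappa_ig_i,\qquad W=\frac1M\sum_i\mu_ig_i .$$

We set $W=0$ if $M=0$. The following inequality is the core of the analysis.

**Theorem 4** *In every state with finite $\Phi$, we have $\Delta\le N(3U+9W)$.*

**Proof** If $M\le3\Gamma$, take $R=1$ in (9). Lemma 3(d) gives

$$\Delta\le3\Gamma U+3MW\le\Gamma(3U+9W).$$

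Now suppose that $M>3\Gamma$, and take $R=M/\Gamma$. We first show that $W$ is large. Let

$$\varphi(a)=\begin{cases}a\,d(1/a)=a\log a-a+1,&a\ge1,\\0,&0\le a\le1 .\end{cases}$$

This function is convex. Put $a_i=\mu_i/\kappa_i$. When $a_i\ge1$, Lemma 3(c) gives $v_i\le1/a_i\le1$, and so $g_i\ge d(1/a_i)$. Thus $\mu_ig_i\ge\kappa_i\varphi(a_i)$ for every $i$. The average of the $a_i$ with weights $\kappa_i/\Gamma$ is $R$. Jensen's inequality therefore yields $MW\ge\Gamma\varphi(R)$, that is,

$$W\ge d(1/R)\ge d(1/3)>0.4 .\tag{10}$$

In particular, $\log R\le W+1$.

Next we bound the terms of (9). For all $v>0$ we have $\log^+v\le d(v)+0.4$, because the maximum of $2\log v-v+1$ is $2\log2-1$. Lemma 3(b) gives

$$
\begin{aligned}
E_i(p_i/R)&\le E_i(q_i)+\gamma_i\log^+v_i+\gamma_i\log R+\mu_i/R\\
&\le\kappa_ig_i+\gamma_i(W+1.4)+\mu_i/R .
\end{aligned}
$$

Summing over $i$, and using (10) and $M/R=\Gamma$, we obtain

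$$\Delta\le mW+\Gamma U+\Gamma(W+2.4)\le N(U+7W).\qquad■$$

### 4.3 Forgetting the Starting Point

The initial error can be arbitrarily large, so a data-independent contraction factor is not yet a data-independent bound. Two sweeps remove this dependence. By a *sweep* we mean one step on each constraint, in any order.

**Lemma 5** *Start from any $w\ge0$ with $H\succ0$. After two sweeps, $\Delta\le2N^2$.*

**Proof** Since $H\succeq A_i/p_i$, equation (5) gives $H^+\succeq A_i/q_i$. Also $w_i^+\le\gamma_i/q_i$ by (2). Consequently

$$H+w_iA_i=H^++w_i^+A_i\preceq\kappa_iH^+.\tag{11}$$

Let $P=\prod_i\kappa_i$. During the first sweep, consider $H+\sum_jw_jA_j$, where $j$ runs over the constraints not yet visited. This matrix starts at $C$. By (11), a step on $i$ leaves it at least $1/\kappa_i$ times its previous value. Hence $H\succeq C/P$ after the first sweep, and $H\succeq C/P^2$ after the second.

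Put $t_i=\operatorname{tr}(A_iC^{-1})$. Just before the second step on $i$ we have $H\succeq\kappa_iC/P^2$. By (2) and (4), the value $q_i$ computed in that step satisfies $q_i\le\kappa_ip_i\le P^2t_i$. In the final state $E_i$ vanishes at this $q_i$, so Lemma 3(b) gives

$$E_i(t_i)\le2\gamma_i\log P+w_it_i .$$

Since $C-H$ has rank at most $m$, at most $m$ eigenvalues of $C^{-1}H$ differ from $1$. Therefore

$$D_{\ell d}(C^{-1},X)=-\sum_iw_it_i-\log\det(C^{-1}H)\le-\sum_iw_it_i+2m\log P .$$

Taking $Y=C^{-1}$ in (7) gives $\Delta\le2(m+\sum_i\gamma_i)\log P$. Finally, $\log P\le\sum_i\gamma_i\le N$. ■

## 5. Algorithms

We now turn Theorem 4 into an algorithm, analyze the cyclic order, and show that both bounds are tight.

### 5.1 Randomized Order

#### 5.1.1 Sampling by Load

A single step changes all $c$ loads, so we cannot afford to maintain them. Instead we use one random probe, in the manner of Hutchinson (1989). Let $X=BB^T$, draw $\sigma$ uniformly from $\{-1,1\}^r$, and put $y=B\sigma$. Choose $i$ with probability proportional to $a_i=w_i\,y^TA_iy$. If all $a_i$ vanish, choose any index.

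**Lemma 6** *If $M>0$, this procedure returns $i$ with probability at least $\mu_i/(3M)$.*

**Proof** For positive semidefinite $S$ and $T$,

$$\mathbb E\big[(\sigma^TS\sigma)(\sigma^TT\sigma)\big]=\operatorname{tr}S\operatorname{tr}T+2\sum_{j\ne k}S_{jk}T_{jk}\le3\operatorname{tr}S\operatorname{tr}T .$$

Writing $a=\sum_ja_j$, we get $\mathbb Ea_i=\mu_i$ and $\mathbb E[a_ia]\le3\mu_iM$. With the convention $0/0=0$, the Cauchy-Schwarz inequality gives

$$\mu_i^2\le\mathbb E[a_i/a]\;\mathbb E[a_ia]\le3\mu_iM\,\mathbb E[a_i/a].\qquad■$$

For $A_i=z_iz_i^T$, we implement the choice with a tree of partial sums, as Gillenwater et al. (2019) do for determinantal sampling. Split the constraints into $\lceil c/r\rceil$ groups of size at most $r$, and make the groups the leaves of a balanced binary tree. At each node, store $S=\sum w_iz_iz_i^T$, summed over the constraints below it. The tree occupies $O(cr+r^2)$ memory and is built in $O(cr^2)$ operations.

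To sample, descend from the root, choosing each child with probability proportional to $y^TSy$. Then compute the individual $a_i$ in the group reached. This costs $O(r^2\log c)$ operations, as does updating the tree when one $w_i$ changes. By (6), the factor $B$ can be updated in $O(r^2)$ operations:

$$B\leftarrow B+\frac{\sqrt{v_i}-1}{p_i}(Bu)u^T,\qquad u=B^Tz_i .$$

If instead $C$ and all $A_i$ are diagonal, use one constraint per leaf and store only diagonals. A step then costs $O(r\log c)$ operations, after $O(cr)$ preprocessing.

#### 5.1.2 Kernel Learning Algorithm

**Algorithm 1** Bregman projections with sampling by load.

**Input:** an instance of (3), a vector $w\ge0$ with $H\succ0$, and a number of steps $T$.

1. Perform two sweeps.
2. Repeat $T$ times:
   - With probability $1/2$, choose $i$ with probability $\kappa_i/\Gamma$. Otherwise choose $i$ as in Lemma 6.
   - Perform a step on constraint $i$.
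3. Return $X$.

**Theorem 7** *For every instance of (3) and every starting vector $w\ge0$ with $H\succ0$, the output of Algorithm 1 satisfies*

$$\mathbb E\,D_{\ell d}(X_*,X)\le\mathbb E\,\Delta\le2N^2\exp\Big(-\frac T{54N}\Big).$$

*If the $A_i$ have rank one, then after $O(r^3+cr^2)$ preprocessing, each step takes $O(r^2\log c)$ operations and one solution of the scalar equation (4).*

**Proof** Condition on the current state. By Lemmas 2 and 6, the expected decrease of $\Delta$ is at least $U/2+W/6$. By Theorem 4 this is at least $\Delta/(54N)$. Iterate, starting from the bound of Lemma 5. The costs were established in Section 5.1.1. ■

**Corollary 8** *Let $K_*$ be the optimal kernel for (1), and let $\varepsilon,\delta\in(0,1/2]$. With*

$$T=O\Big((1+\gamma)\,c\,\log\frac{(1+\gamma)c}{\varepsilon\delta}\Big)$$

*projections and $O(nr^2+Tr^2\log c)$ operations, one obtains a factored rank-$r$ kernel $K$ such that, with probability at least $1-\delta$,*

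$$(1-\varepsilon)K\preceq K_*\preceq(1+\varepsilon)K .$$

**Proof** Here $N\le(2+\gamma)c$, and (4) is solved by the table in Section 3.2. Apply Theorem 7, Markov's inequality and (8). Forming the factor $G_0B$ costs $O(nr^2)$. ■

In particular, every pairwise distance is learned to small relative error, including those that appear in no constraint.

### 5.2 Cyclic Order

The original cyclic algorithm also has a data-independent rate, though a slower one.

**Theorem 9** *Suppose the $A_i$ have rank one. After $k+2$ sweeps,*

$$\Delta\le2N^2\exp\Big(-\frac k{5Nc}\Big).$$

*For (1), therefore, $O((1+\gamma)c^3\log((1+\gamma)c/\varepsilon))$ cyclic projections give $\Delta\le\varepsilon$, for any $\varepsilon\in(0,1)$.*

**Proof** For $x\ge0$, let

$$\chi(x)=d(e^{-x})=x^2\int_0^1(1-u)e^{-ux}\,du .$$

This function is convex and increasing, and $\chi(ax)\le a^2\chi(x)$ for $a\ge1$. Also $d(v)\ge\chi(|\log v|)$ for all $v>0$.

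Consider a sweep that takes the error from $\Delta$ to $\Delta'$. Let $q_i$ and $v_i$ be the values computed in its step on $i$, and put $\tau=\sum_i|\log v_i|$. By Lemma 2 and Jensen's inequality,

$$\Delta-\Delta'\ge c\,\chi(\tau/c)\ge\frac{\chi(2\tau)}{4c}.$$

By (6), a step on $j$ changes each quadratic form of $X$ by a factor between $1$ and $v_j$. Hence at the end of the sweep $e^{-\tau}\le p_i/q_i\le e^{\tau}$ for every $i$. In that state, $E_i(q_i)=E_i'(q_i)=0$. Apply (9) with $R=e^\tau$, and then Lemma 3(a):

$$\Delta'\le m\,\chi(\tau)+\sum_i\gamma_i\,\chi(2\tau)\le N\chi(2\tau)\le4Nc\,(\Delta-\Delta').$$

Thus $\Delta'\le(1-1/(5Nc))\Delta$, and Lemma 5 completes the proof. ■

### 5.3 Lower Bounds

Both lower bounds use instances of (1) with inequality constraints and the usual start $X=I$, $\xi=b$. Each $z_i$ is plus or minus a coordinate vector. Each coordinate has equally many upper bounds with $b_i=2/3$ and lower bounds with $b_i=2$. These are distance constraints for the linear kernel on pairs of points that differ by $z_i$. The gradient of $F$ vanishes at $I$, so $X_*=I$.

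The iterates stay diagonal. Let $x_i=1/\xi_i$, and let $h$ be the diagonal entry of $H$ in the coordinate of constraint $i$. By the table in Section 3.2, an unclipped projection replaces both $h$ and $x_i$ by

$$\frac{h+\gamma x_i}{1+\gamma}.\tag{12}$$

Initially $h=1$, while $x_i=3/2$ for upper bounds and $x_i=1/2$ for lower bounds. Averaging keeps all values in $[1/2,3/2]$, so clipping never occurs.

On $[2/3,2]$ we have $E_i(t)=\gamma\,d(x_it)$. Equation (7) with $Y=I$ now gives

$$\Delta=\sum_jd(H_{jj})+\gamma\sum_id(x_i)\ge\frac13\Big(\sum_j(H_{jj}-1)^2+\gamma\sum_i(x_i-1)^2\Big).\tag{13}$$

**Theorem 10** *For every $\gamma>0$ and even $c$, there is an instance of (1) on which every sequence of $t$ projections leaves*

$$\Delta\ge\frac{\gamma c}{12}\exp\Big(-\frac{4t}{\gamma c}\Big).$$

**Proof** Take $r=c/2$, with one constraint of each kind per coordinate. In a given coordinate, call their values $x_+$ and $x_-$. Update (12) preserves $x_-\le h\le x_+$. It therefore multiplies $x_+-x_-$ by at least $\gamma/(1+\gamma)\ge e^{-1/\gamma}$.

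This difference starts at $1$. By (13), a coordinate that has received $k$ projections contributes at least $(\gamma/6)e^{-2k/\gamma}$ to $\Delta$. The average value of $k$ is $2t/c$, so the claim follows by convexity. ■

**Theorem 11** *For every $\gamma\ge1$ and even $c\ge80$, there is an instance of (1) with $r=1$ on which $t$ cyclic projections leave*

$$\Delta\ge\frac{\gamma c}{150}\exp\Big(-\frac{192\,t}{\gamma c^3}\Big).$$

**Proof** List the $c/2$ upper bounds first and the $c/2$ lower bounds after them. Put $u_0=h-1$. Let $u_1,\dots,u_c$ be the numbers $x_i-1$, in the order in which they will next be visited. A projection acts by

$$(u_0;u_1,\dots,u_c)\mapsto(u';u_2,\dots,u_c,u'),\qquad u'=\frac{u_0+\gamma u_1}{1+\gamma}.$$

Suppose that $\lambda\in\mathbb C$ satisfies

$$(1+\gamma)\lambda=1+\gamma\lambda^{1-c}.\tag{14}$$

Direct substitution shows that each projection multiplies

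$$\Lambda=u_0+\gamma\sum_{j=1}^c\lambda^{1-j}u_j$$

by $\lambda$. We find a root of (14) very close to the unit circle, and then show that $\Lambda$ starts out large.

On the disc $|s|\le8/c\le0.1$, define $J(s)=\log(1+(1-e^{-s})/\gamma)$. Then $J'=e^{-s}/(\gamma+1-e^{-s})$ and $J''=-J'-(J')^2$. It follows that, on this disc,

$$|J'|\le\frac5{4\gamma},\qquad|J''|\le\frac3\gamma,\qquad|J|\le\frac18 .$$

Hence $s\mapsto(2\pi\mathrm i-J(s))/c$ is a contraction of the disc into itself. Its fixed point $s$ is nonzero and satisfies $cs+J(s)=2\pi\mathrm i$. Exponentiating shows that $\lambda=e^s$ solves (14). Since $|J(s)-s/\gamma|\le3|s|^2/(2\gamma)$, taking real parts gives

$$|\operatorname{Re}s|\le\frac{96}{\gamma c^3}.\tag{15}$$

The initial value of $\Lambda$ is

$$\Lambda_0=\frac\gamma2\cdot\frac{(1-\lambda^{-c/2})^2}{1-\lambda^{-1}} .$$

Here $\lambda^{-c/2}=-e^{J(s)/2}$, so $|1-\lambda^{-c/2}|\ge1.9$. Also $|1-\lambda^{-1}|\le9/c$. Thus $|\Lambda_0|\ge\gamma c/5$, and after $t$ projections

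$$|\Lambda|^2\ge\frac{\gamma^2c^2}{25}\exp\Big(-\frac{192\,t}{\gamma c^3}\Big).$$

On the other hand, (15) gives $|\lambda^{1-j}|^2\le1.04$ for $1\le j\le c$. By the Cauchy-Schwarz inequality and (13),

$$|\Lambda|^2\le2\gamma c\Big(u_0^2+\gamma\sum_{j=1}^cu_j^2\Big)\le6\gamma c\,\Delta .$$

Combining the last two inequalities proves the theorem. ■

The slow convergence is visible in the kernel itself. Each $x_i$ equals the value of $h$ just after the latest visit to $i$. Hence, for $t\ge c$, one of the last $c$ iterates has $D_{\ell d}(X_*,X)\ge\Delta/(1+\gamma c)$.

Theorems 7, 9, 10 and 11 together give the table in Section 1.

### 5.4 Limitations of our Approach

Our bounds grow with $\gamma$ and say nothing about hard constraints. The lower bounds apply to sequences of projections, so they leave room for accelerated methods with a better dependence on $\gamma$. Costs are counted in exact real arithmetic with square roots, and we have not studied rounding errors or run experiments. The rescaling argument is specific to the LogDet divergence and does not cover the von Neumann divergence.

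For uniformly random order in (1), the inequality $W\le cU$ and Theorem 4 give a bound of $O((1+\gamma)c^2\log((1+\gamma)c/\varepsilon))$ projections. Section 4.1 shows that a one-step analysis of $\Delta$ cannot improve its dependence on $c$. The true complexity of that order remains open.

## 6. Discussion

Problem (3) covers more than kernel learning. We describe two special cases, comparing costs under classical matrix multiplication.

### 6.1 Minimizing the Logarithmic Loss

Given weights $\pi_i>0$ that sum to one, let

$$\mathcal L(\rho)=-\sum_i\pi_i\log\operatorname{tr}(A_i\rho),\qquad\rho\succeq0,\quad\operatorname{tr}\rho=1 .$$

Minimizing $\mathcal L$ is maximum-likelihood quantum state tomography. For diagonal $A_i$ it is the Poisson inverse problem, or the log-optimal portfolio problem. The proof of Theorem 7 applies to complex Hermitian matrices with conjugate transposes in place of transposes. In Lemma 6 one takes the real parts of $S$ and $T$.

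**Corollary 12** *Let $\varepsilon\in(0,1/2]$. With probability at least $0.99$, one can find $\rho$ with $\mathcal L(\rho)\le\min\mathcal L+4\varepsilon$ in $\tilde O(cr^2+r^3/\varepsilon)$ operations if the $A_i$ have rank one, and in $\tilde O(cr+r^2/\varepsilon)$ operations if they are diagonal.*

**Proof** Take $C=I$ and $f_i(t)=-\gamma_i\log t$ with $\gamma_i=\pi_ir/\varepsilon$, and start from $w=0$. Then $N\le c+2r/\varepsilon$, and (4) has a closed-form solution. The optimality condition is

$$I=X_*^{-1}+\sum_i\frac{\gamma_iA_i}{\operatorname{tr}(A_iX_*)} .$$

Multiplying by $X_*$ and taking traces gives $\operatorname{tr}X_*=r+r/\varepsilon$. Hence $\rho_*=X_*/\operatorname{tr}X_*$ satisfies $\sum_i\pi_iA_i/\operatorname{tr}(A_i\rho_*)\preceq(1+\varepsilon)I$. For any density matrix $\rho'$, Jensen's inequality yields

$$\mathcal L(\rho_*)-\mathcal L(\rho')\le\log\sum_i\pi_i\frac{\operatorname{tr}(A_i\rho')}{\operatorname{tr}(A_i\rho_*)}\le\varepsilon .$$

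By Theorem 7, $O(N\log(N/\varepsilon))$ steps give the conclusion of (8) with probability $0.99$. Then $\rho=X/\operatorname{tr}X\succeq\frac{1-\varepsilon}{1+\varepsilon}\rho_*$, so $\mathcal L(\rho)\le\mathcal L(\rho_*)+3\varepsilon$. ■

For tomography, multiplicative methods in the style of Cover (1984) take $\tilde O((cr^2+r^3)/\varepsilon)$ operations (Lin et al., 2021). The stochastic method of Tsai et al. (2024) takes $\tilde O(r^3/\varepsilon^2)$. Both allow measurements of any rank. For rank-one measurements, Corollary 12 improves on both when $r\ll c\ll r/\varepsilon^2$.

### 6.2 Lewis Weights

Let nonzero vectors $z_1,\dots,z_c$ span $\mathbb R^r$, and let $k>2$. Their $\ell_k$ Lewis weights are the unique positive numbers $u_i$ with

$$u_i^{2/k}=z_i^T\Big(\sum_ju_j^{1-2/k}z_jz_j^T\Big)^{-1}z_i$$

(see Cohen and Peng, 2015).

**Corollary 13** *For $\varepsilon\in(0,1/2]$, Algorithm 1 finds all $\ell_k$ Lewis weights to relative error $\varepsilon$, with probability at least $0.99$, in $O(kc\log(kc/\varepsilon))$ rank-one steps.*

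**Proof** Take $A_i=z_iz_i^T$, $C=\sum_iA_i$ and $f_i'(t)=\min(t,1)^{k/2-1}-1$, and start from $w=0$. Since $0\le t^2f_i''(t)\le k/2-1$ for $t\ne1$, each $f_i$ is a $(k/2-1)$-penalty. Thus $N\le kc$. With $t_i=z_i^TX_*z_i$, the optimality condition reads

$$X_*^{-1}=\sum_i\min(t_i,1)^{k/2-1}z_iz_i^T .$$

Each summand is at most $X_*^{-1}$, so $\min(t_i,1)^{k/2-1}t_i\le1$, which forces $t_i\le1$. Hence $u_i=t_i^{k/2}$ are the Lewis weights. Apply Theorem 7 and (8) with accuracy $\varepsilon/(2k)$. ■

Up to a factor of $\log c$ and the scalar equations, this is the work of $O(k\log(kc/\varepsilon))$ dense leverage score computations. Fazel et al. (2022) use $O(k^3\log(kc/\varepsilon))$ such computations, and Gribling et al. (2026) reduce the power of $k$ to two. Their rounds can be parallelized, whereas our steps are sequential. Fazel et al. also repair badly unbalanced coordinates before each descent step, an idea related to our sampling by load.

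## 7. Conclusions

With slack variables, the number of projections needed for LogDet kernel learning is bounded in terms of the number of constraints, the slack weight and the accuracy alone. For $\gamma\ge1$, sampling by load is worst-case optimal among all orders of projections, up to a constant factor, and the cyclic order is slower by a factor of order $c^2$. The main remaining questions are whether uniform sampling attains the optimal count, and whether acceleration can replace $\gamma$ by $\sqrt\gamma$ without introducing a condition number.
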